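# Sharp Hölder error bound thresholds for an augmented Lagrangian method in conic programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

Under the error bound condition, the safeguarded augmented Lagrangian method computes bounded multipliers and therefore has KKT accumulation points. We study how far the exponent of the error bound can be lowered before the KKT conclusion is lost, for conic problems whose data have locally Lipschitz continuous derivatives. For nonlinear semidefinite and second-order cone programming, and for every nonpolyhedral hyperbolicity cone, the threshold is exactly $3/4$, independently of the dimension. A feasible accumulation point satisfying a Hölder error bound with a larger exponent is a KKT point, even if the computed multipliers are unbounded. At the exponent $3/4$, we construct a problem in four variables on which every run with globally solved subproblems converges to the unique solution, which is not a KKT point. The threshold is $1/2$ for polyhedral cones and lies in $[3/4,1)$ for all other semialgebraic convex cones. We also compute it for the $p$-cones and the exponential cone.

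**Keywords:** Conic programming, Augmented Lagrangian methods, Hölder error bound, Constraint qualifications

**AMS Classification:** 90C46, 90C30, 90C22, 65K05

## 1 Introduction

Safeguarded augmented Lagrangian methods (ALMs) [1] reach Karush–Kuhn–Tucker (KKT) points under weak constraint qualifications. For nonlinear programming, Andreani, Haeser, Prado, and Secchin [5] identified the condition that governs their dual sequences. The computed multipliers are bounded, for all objectives and all runs, exactly when the distance to the feasible set is locally at most a multiple of the constraint violation. Kanzow and Krüger [9] extended the sufficiency part to Lipschitz composite objectives.

Thus the error bound cannot be weakened if bounded multipliers are required. A run with unbounded multipliers may still converge to a KKT point, however, so the primal conclusion might survive under the Hölder error bound

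$$\text{distance to the feasible set}\ \le\ \kappa\,(\text{constraint violation})^{\gamma},\qquad 0<\gamma<1.$$

Example 3.1 of [5] excludes $\gamma=1/2$. We investigate the remaining exponents for constraints $F(x)\in K$, where $K$ is a closed convex cone and the data have locally Lipschitz continuous derivatives.

Earlier convergence results for conic problems rely on Robinson's condition [6], on sequential constant rank conditions [3], or on regularity conditions attached to sequential optimality conditions [2]. Hölder error bounds, in turn, are familiar from linear conic systems. Sturm [20] established them for linear matrix inequalities, and Lindstrom, Lourenço, and Pong determined tight bounds for the $p$-cones [13] and the exponential cone [12]. Two results on the existence of multipliers are closest to ours. Yang and Meng [21] derived multipliers at minimizers of nonlinear programs from exact power penalties, by Taylor expansions in which the exponent $1/2$ is critical. Pataki [18] characterized, for nice cones, the closedness property on which the existence of conic multipliers depends. To our knowledge, the Hölder exponents that guarantee the KKT conditions for nonlinear constraints over a nonpolyhedral cone have not been determined.

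Our main result is the following classification (Theorem 5.2). An exponent is called *admissible* if the corresponding error bound at a feasible accumulation point always makes that point KKT.

| Cone $K$ | Admissible exponents |
|---|---|
| Polyhedral | exactly $\gamma>1/2$ |
| Nonpolyhedral hyperbolicity cone, such as a semidefinite or second-order cone | exactly $\gamma>3/4$ |
| $p$-cone of dimension at least three, $1<p<\infty$ | exactly $\gamma>\frac12+\frac1{2\min\{p,2\}}$ |
| Any nonpolyhedral semialgebraic cone | no $\gamma\le3/4$, but some $\gamma<1$ |
| Exponential cone | only $\gamma=1$ |

The value $3/4$ comes from an exact relation between a constraint system and its linearization. Suppose that $K$ has nonempty interior and agrees with its tangent cones up to quadratic errors. Then an error bound with exponent $\gamma>1/2$ passes to the linearization with exponent $2\gamma-1$. Conversely, every linear system with exponent $2\gamma-1$ is the linearization of a quadratic system with exponent $\gamma$ (Lemmas 4.1 and 4.2). For homogeneous linear matrix inequalities, the critical exponent for the existence of multipliers is $1/2$. Solving $2\gamma-1=1/2$ gives the threshold.

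We also obtain a sharp lower bound on dual growth. If a run on a semidefinite program accumulates at a feasible non-KKT point, then for some linear objective the same constraints admit a run whose multipliers grow at least like the fifth root of the penalty parameter (Corollary 5.1). Example 5.1 attains this rate.

**Notation** The space $\mathbb E$ is finite-dimensional and Euclidean, and $\mathcal B[x,\delta]$ is a closed ball. We write $C^\circ$ for the polar of a cone $C$, $T_S(x)$ for the contingent cone to $S$ at $x$, and $A^*$ for the adjoint of a linear map. The relation $a\asymp b$ means that $a/b$ stays between two positive constants. The letter $C$ without a subscript denotes a constant that may change from line to line.

## 2 Preliminaries

We consider the problem

$$\min_{x\in\mathbb R^n} f(x)\quad\text{s.t.}\quad F(x)\in K,\tag{1}$$

where $K\subsetneq\mathbb E$ is a closed convex cone and $f$ and $F$ have locally Lipschitz continuous derivatives. Nonlinear programming is the case in which $K$ is the product of an orthant and $\{0\}$. Let $\Omega:=F^{-1}(K)$, assumed nonempty, and put

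$$d(x):=\operatorname{dist}(x,\Omega),\qquad r(x):=\operatorname{dist}(F(x),K),\qquad \Phi(x):=\tfrac12r(x)^2.$$

Let $\Pi$ be the projection onto $K^\circ$. Then $r(x)=\|\Pi(F(x))\|$ and $\nabla\Phi(x)=DF(x)^*\Pi(F(x))$.

Given $x^*\in\Omega$, let $N>0$ be a Lipschitz constant of $DF$ on $\mathcal B[x^*,1]$. On this ball,

$$\|F(z)-F(x)-DF(x)(z-x)\|\le\tfrac N2\|z-x\|^2.\tag{2}$$

The linearization at $x^*$ is described by

$$y:=F(x^*),\quad A:=DF(x^*),\quad T:=T_K(y),\quad L:=A^{-1}(T),\quad \ell(u):=\operatorname{dist}(Au,T).$$

Since $T^\circ=\{\lambda\in K^\circ:\langle\lambda,y\rangle=0\}$, the point $x^*$ is a KKT point exactly when $-\nabla f(x^*)\in A^*T^\circ$. We will use the standard relations

$$T_\Omega(x^*)\subset L,\qquad L^\circ=\operatorname{cl}(A^*T^\circ).\tag{3}$$

The second holds for every closed convex cone $T$, and the closure can be omitted if the range of $A$ meets the relative interior of $T$ [19, Corollary 16.3.2].

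The augmented Lagrangian is $\mathcal L_\rho(x,\lambda):=f(x)+\frac\rho2\operatorname{dist}(F(x)+\lambda/\rho,K)^2$. The following scheme is the conic counterpart of [5, Algorithm 1].

---

**Algorithm 1** Safeguarded ALM for problem (1).

**Step 1** (*Initialize*) Take $M\ge0$, $\zeta>1$, $\xi\in(0,1)$, $\rho_1>0$, and $\theta_k\downarrow0$. Set $k\leftarrow1$.

**Step 2** (*Solve subproblem*) Pick $\bar\lambda^k\in K^\circ$ with $\|\bar\lambda^k\|\le M$, and find $x^k$ with $\|\nabla_x\mathcal L_{\rho_k}(x^k,\bar\lambda^k)\|\le\theta_k$.

**Step 3** (*Compute multipliers*) Set $\lambda^k:=\Pi(\bar\lambda^k+\rho_kF(x^k))$ and $V^k:=(\lambda^k-\bar\lambda^k)/\rho_k$.

**Step 4** (*Update penalty*) If $k=1$ or $\|V^k\|\le\xi\|V^{k-1}\|$, keep $\rho_{k+1}=\rho_k$. If not, take $\rho_{k+1}\ge\zeta\rho_k$. Increase $k$ and go to Step 2.

---

A *run* is an infinite sequence produced by any choices allowed in these steps. By Moreau's decomposition and the nonexpansiveness of $\Pi$, every run satisfies

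$$\|\nabla f(x^k)+DF(x^k)^*\lambda^k\|\le\theta_k,\quad F(x^k)-V^k\in K,\quad\langle\lambda^k,F(x^k)-V^k\rangle=0,\tag{4}$$

$$\|\lambda^k-\rho_k\Pi(F(x^k))\|\le M.\tag{5}$$

The next fact is the conic form of [5, Proposition 2.1].

**Proposition 2.1.** *If $x^k\to x^*$ along a subsequence on which $\lambda^k$ is bounded, then $x^*$ is a KKT point.*

*Proof.* Along the subsequence, $V^k\to0$. This follows from Step 3 if $\rho_k\to\infty$, and from the test in Step 4 otherwise. Now take limits in (4). □

**Definition 2.1.** *Let $\gamma\in(0,1]$. Condition* EB($\gamma$) *holds at $x^*\in\Omega$ if there are $\kappa,\delta>0$ such that*

$$d(x)\le\kappa\,r(x)^\gamma\quad\text{for all }x\in\mathcal B[x^*,\delta].$$

*It holds* strictly *if such a $\delta$ exists for every $\kappa>0$.*

Thus EB(1) is the condition of [5], and EB($\gamma'$) implies strict EB($\gamma$) whenever $\gamma'>\gamma$.

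**Definition 2.2.** *An exponent $\gamma\in(0,1]$ is* admissible *for $K$ if, for every problem (1) with this cone and every run, each feasible accumulation point satisfying* EB($\gamma$) *is a KKT point. The* threshold *of $K$ is the infimum of its admissible exponents.*

To construct runs, we adapt [4, Theorem 1] and [7, Lemma 4.3].

**Lemma 2.1.** *Let $x^*\in\Omega$, $v\in\mathbb R^n$, and $f=-\langle v,\cdot\rangle$.*

*(a) Suppose that infeasible points $z^j\to x^*$ and numbers $\varrho_j\to\infty$ satisfy $\varrho_j\nabla\Phi(z^j)\to v$. Then a subsequence of $(z^j,\varrho_j)$, with each term repeated finitely often, is the sequence $(x^k,\rho_k)$ of a run with $\bar\lambda^k=0$.*

*(b) If $v\in T_\Omega(x^*)^\circ\setminus A^*T^\circ$, then some run converges to the non-KKT point $x^*$.*

*Proof.* (a) Pass to a subsequence with $\varrho_{j+1}\ge\zeta\varrho_j$. Use each pair until the test in Step 4 fails, and then move to the next pair. Since $\|V^k\|=r(x^k)>0$, the test fails no later than the second use. The subproblem gradients tend to zero, so suitable tolerances exist.

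(b) Let $0<\varepsilon<\|v\|$. For some $\delta\le\varepsilon$, the point $x^*$ is the unique minimizer of $f+\varepsilon\|\cdot-x^*\|$ on $\Omega\cap\mathcal B[x^*,\delta]$. As $\varrho\to\infty$, the minimizers of $f+\varepsilon\|\cdot-x^*\|+\varrho\Phi$ on the ball tend to $x^*$. For some $\varrho\ge1/\varepsilon$, such a minimizer $z$ is therefore interior, and $\|\varrho\nabla\Phi(z)-v\|\le\varepsilon$. In particular, $z$ is infeasible. Let $\varepsilon\downarrow0$ and apply (a). □

## 3 Computed multipliers and stationarity under a Hölder error bound

The results of this section hold for every closed convex cone. We first show that a weak error bound produces large multipliers. The perturbation argument is the usual one behind slope criteria for error bounds; see [10].

**Lemma 3.1.** *Let $\gamma\in(0,1]$. Suppose that infeasible points $\tilde x^j\to x^*\in\Omega$ satisfy $r(\tilde x^j)^\gamma\le\eta_jd(\tilde x^j)$, with $\{\eta_j\}$ bounded. Then, for some linear objective, there is a run with $x^k\to x^*$, $\rho_k\to\infty$, and*

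$$\|\lambda^k\|=\Big(\frac{\gamma}{2\eta_{j(k)}}\Big)^{\frac1{2-\gamma}}\rho_k^{\frac{1-\gamma}{2-\gamma}},\qquad\text{where } j(k)\to\infty.$$

*Proof.* Let $z^j$ minimize $r^\gamma+2\eta_j\|\cdot-\tilde x^j\|$. Comparison with $\tilde x^j$ gives $\|z^j-\tilde x^j\|\le d(\tilde x^j)/2$, so $z^j$ is infeasible and $z^j\to x^*$. Optimality gives $\gamma r(z^j)^{\gamma-2}\|\nabla\Phi(z^j)\|\le2\eta_j$.

Put $\varrho_j:=\gamma r(z^j)^{\gamma-2}/(2\eta_j)$. Then $\varrho_j\to\infty$, and $\varrho_j\nabla\Phi(z^j)$ has a convergent subsequence. The run given by Lemma 2.1(a) has $\|\lambda^k\|=\rho_kr(x^k)$, which is the stated value. □

For $\gamma=1$ and nonlinear programs, the following equivalence is the content of [5, Theorems 3.1–3.3].

**Theorem 3.1.** *Let $x^*\in\Omega$ and $\gamma\in(1/2,1]$. The following are equivalent:*

1. EB($\gamma$) *holds at $x^*$.*
2. *For some $\nu>0$, we have $r(x)^{2-\gamma}\le\nu\|\nabla\Phi(x)\|$ near $x^*$.*
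3. *For every objective and every run, $\|\lambda^k\|=O\big(\rho_k^{(1-\gamma)/(2-\gamma)}\big)$ along each subsequence converging to $x^*$.*

*Proof.* Assume item 1. We argue as in [5, Lemma 4.2]. Let $x$ be infeasible and close to $x^*$, let $z$ be a nearest feasible point, and put $w:=\Pi(F(x))$. Since $\langle w,F(x)\rangle=r(x)^2$ and $\langle w,F(z)\rangle\le0$, inequality (2) gives

$$\|\nabla\Phi(x)\|\,d(x)\ge\langle w,DF(x)(x-z)\rangle\ge r(x)^2-\tfrac N2r(x)d(x)^2.$$

Because $\gamma>1/2$, we have $Nd(x)^2\le r(x)$ near $x^*$. Item 2 follows with $\nu=2\kappa$.

Assume item 2. By (4) and (5), $\rho_k\nabla\Phi(x^k)$ is bounded along any subsequence converging to $x^*$. Along it,

$$\rho_kr(x^k)^{2-\gamma}=O(1),\qquad\|\lambda^k\|\le M+\rho_kr(x^k),\tag{6}$$

which gives item 3.

Finally, if item 1 fails, then Lemma 3.1 applies with $\eta_j\to0$, so item 3 fails. □

When $\gamma<1$, we can no longer take limits of multipliers. We use instead the fact that chords of $\Omega$ are almost tangent to it. Repeated halving of chords is a known technique for almost convex sets; compare [16].

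**Lemma 3.2.** *Suppose that* EB($\gamma$) *holds at $x^*$ with $\gamma>1/2$ and constants $\kappa,\delta$. Put $C_0:=2N^\gamma/(1-2^{1-2\gamma})$. There is $\delta'>0$ such that, for all $x,z\in\Omega\cap\mathcal B[x^*,\delta']$ and every integer $i\ge0$, some vector $u_i$ satisfies*

$$x+2^{-i}u_i\in\Omega,\qquad\|u_i-(z-x)\|\le C_0\kappa\|z-x\|^{2\gamma}.$$

*In particular, $\operatorname{dist}(z-x,T_\Omega(x))\le C_0\kappa\|z-x\|^{2\gamma}$.*

*Proof.* Choose $\delta'$ with $5\delta'\le\min\{\delta,1\}$ and $C_0\kappa(2\delta')^{2\gamma-1}\le1$. Put $s:=\|z-x\|$ and $z_0:=z$. Recursively, let $z_{i+1}$ be a feasible point nearest to $m_i:=(x+z_i)/2$, and set $u_i:=2^i(z_i-x)$.

Suppose that $\|u_i\|\le2s$, so that $z_i$ and $m_i$ lie in $\mathcal B[x^*,5\delta']$. The point $(F(x)+F(z_i))/2$ belongs to $K$. Applying (2) at $m_i$, we get

$$r(m_i)\le\tfrac N8\|z_i-x\|^2\le N4^{-i}s^2.$$

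Hence

$$\|u_{i+1}-u_i\|=2^{i+1}d(m_i)\le2\kappa N^\gamma2^{i(1-2\gamma)}s^{2\gamma}.$$

These bounds sum to $C_0\kappa s^{2\gamma}\le s$. By induction, $\|u_i\|\le2s$ and the stated estimate hold for all $i$. The limit of $u_i$ belongs to $T_\Omega(x)$. □

**Theorem 3.2.** *If a run accumulates at $x^*\in\Omega$ and* EB($\gamma$) *holds there with $\gamma>1/2$, then $-\nabla f(x^*)\in T_\Omega(x^*)^\circ$.*

*Proof.* We work along a subsequence converging to $x^*$. By Proposition 2.1 and (3), we may assume that $\|\lambda^k\|\to\infty$. Then $r_k:=r(x^k)>0$ for large $k$, by (5). Choose a power $\tau_k$ of $1/2$ in $(\sqrt{r_k}/2,\sqrt{r_k}]$. The error bound and (6) give

$$d(x^k)/\tau_k\to0,\qquad\tau_k\|\lambda^k\|\to0.\tag{7}$$

Put $v^k:=DF(x^k)^*\lambda^k$, which converges to $v:=-\nabla f(x^*)$. Once $\|\lambda^k\|\ge M$, the last relation in (4) gives

$$\langle\lambda^k,F(x^k)\rangle=\langle\lambda^k,\lambda^k-\bar\lambda^k\rangle/\rho_k\ge0.$$

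Together with (2), this shows that

$$\langle v^k,z'-x^k\rangle\le\tfrac N2\|\lambda^k\|\,\|z'-x^k\|^2\quad\text{for all }z'\in\Omega\cap\mathcal B[x^*,1].\tag{8}$$

Fix $z\in\Omega\cap\mathcal B[x^*,\delta']$, and let $\bar x^k$ be a feasible point nearest to $x^k$. For large $k$, Lemma 3.2 provides vectors $u^k$ with

$$z^k:=\bar x^k+\tau_ku^k\in\Omega,\qquad\|u^k-(z-\bar x^k)\|\le C_0\kappa\|z-\bar x^k\|^{2\gamma}.$$

They are bounded, and $(z^k-x^k)/\tau_k=u^k+o(1)$ by (7). Taking $z'=z^k$ in (8), dividing by $\tau_k$, and using (7) again, we obtain $\limsup_k\langle v^k,u^k\rangle\le0$. Therefore

$$\langle v,z-x^*\rangle\le C_0\kappa\|v\|\,\|z-x^*\|^{2\gamma}.$$

Since $2\gamma>1$, the conclusion follows. □

The next example shows that exponents close to one cover situations excluded both by EB(1) and by the cone-continuity (AKKT-regularity) condition of [7].

**Example 3.1.** For an integer $m\ge2$, consider the constraints

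$$x_1^2x_2\le0,\qquad x_2-x_1^{2m}\le0,$$

which can also be written as a diagonal matrix inequality. Here $\Omega=\{x:x_2\le0\}$. Let $x_2>0$. If $x_2\ge2x_1^{2m}$, then $r(x)\ge x_2/2$. Otherwise, $r(x)\ge x_1^2x_2\ge2^{-1/m}x_2^{1+1/m}$. Thus EB($m/(m+1)$) holds at the origin, and the curve $x_2=x_1^{2m}$ excludes every larger exponent.

For $f(x)=-x_1$, the origin is not a KKT point. Nevertheless, the Lagrangian gradient at $(k^{-2},k^{-1})$ with multipliers $(k^3/2,0)$ tends to zero. Hence AKKT-regularity fails.

## 4 Characterizing the admissible exponents

By Theorem 3.2, it remains to decide when $T_\Omega(x^*)^\circ=A^*T^\circ$. We reduce this to a question about linear systems.

**Definition 4.1.** *The cone $K$ has* contact order $\alpha\in(1,2]$ *at $y\in K$ if, for some $C$,*

$$\operatorname{dist}(y+w,K)\le C\|w\|^\alpha\quad\text{for all }w\in T_K(y).$$

It suffices to check small $w$, because the left-hand side is at most $\|w\|$. Every cone has contact order 2 at the origin, and a polyhedral cone has contact order 2 everywhere.

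**Definition 4.2.** *A linear system $Au\in T$ has* exponent $\beta\in(0,1]$ *if, for some $C$, we have $\operatorname{dist}(u,L)\le C\ell(u)^\beta$ whenever $\|u\|\le1$.*

By homogeneity, this is equivalent to

$$\operatorname{dist}(u,L)\le C\|u\|^{1-\beta}\ell(u)^\beta\quad\text{for all }u.\tag{9}$$

**Theorem 4.1.** *Suppose that $K$ has nonempty interior and contact order 2 at each of its points. An exponent $\gamma\in(0,1]$ is admissible if and only if $\gamma>1/2$ and the following holds: for every $y\in K$ and every linear system $Au\in T_K(y)$ with exponent $2\gamma-1$, the cone $A^*T_K(y)^\circ$ is closed.*

The proof rests on two lemmas, one for each direction.

### 4.1 From nonlinear constraints to their linearization

**Lemma 4.1.** *Suppose that $K$ has contact order $\alpha$ at $F(x^*)$, and that* EB($\gamma$) *holds at $x^*$ with $\gamma>1/\alpha$ and constants $\kappa,\delta$. Put $\beta:=(\alpha\gamma-1)/(\alpha-1)$. Then $T_\Omega(x^*)=L$. Moreover, there are $\varepsilon>0$ and a constant $C_1$, the latter independent of $\kappa$ and $\delta$, such that*

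$$\operatorname{dist}(u,L)\le C_1\kappa\,\ell(u)^\beta\quad\text{whenever }\|u\|\le1\text{ and }\ell(u)\le\varepsilon.\tag{10}$$

*In particular, the linearized system has exponent $\beta$, which equals $2\gamma-1$ when $\alpha=2$.*

*Proof.* Let $t>0$ be small, and let $u$ satisfy $\|u\|\le1$ and $\ell(u)\le t^{\alpha-1}$. If $w$ is the projection of $Au$ onto $T$, then $\|w\|\le\|A\|$, and (2) gives

$$r(x^*+tu)\le\operatorname{dist}(y+tw,K)+t\ell(u)+\tfrac N2t^2\le C_2t^\alpha.$$

Here $C_2$ depends only on $N$, $\|A\|$, and the contact constant. Hence some $z\in\Omega$ satisfies

$$\|z-x^*-tu\|\le\kappa C_2^\gamma t^{\alpha\gamma}.$$

Since $\alpha\gamma>1$, we have $\|z-x^*\|\le2t$ for all small $t$, uniformly in $u$. Lemma 3.2 now gives

$$\operatorname{dist}(z-x^*,T_\Omega(x^*))\le C_0\kappa(2t)^{2\gamma}\le4C_0\kappa t^{\alpha\gamma}.$$

Adding the last two estimates and dividing by $t$, we obtain

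$$\operatorname{dist}(u,T_\Omega(x^*))\le C_1\kappa t^{\alpha\gamma-1},\qquad C_1:=C_2^\gamma+4C_0.$$

If $u\in L$, letting $t\downarrow0$ shows that $u\in T_\Omega(x^*)$. Thus $T_\Omega(x^*)=L$ by (3). If $\ell(u)$ is positive and small, the choice $t=\ell(u)^{1/(\alpha-1)}$ gives (10). The last assertion follows because $\operatorname{dist}(u,L)\le1$ on the unit ball. □

Combining this lemma with Theorem 3.2 and (3) gives the following criterion.

**Corollary 4.1.** *Under the hypotheses of Lemma 4.1, suppose that $A^*T^\circ$ is closed. If a run accumulates at $x^*$, then $x^*$ is a KKT point.*

### 4.2 From linear systems to quadratic constraints

The loss from $\gamma$ to $2\gamma-1$ is exact. A quadratic term pointing into the cone improves the error bound by precisely this amount, without changing the linearization.

**Lemma 4.2.** *Suppose that $\mathcal B[e,1]\subset K$ and that $K$ has contact order 2 at $y\in K$. Let the system $Au\in T_K(y)$ have exponent $\beta$. Then, for some $c>0$, the map*

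$$F(x):=y+Ax+c\|x\|^2e$$

*satisfies* EB($\gamma$) *at the origin with $\gamma=(1+\beta)/2$.*

*Proof.* By the choice of $e$, we have $w+ae\in K$ whenever $a\ge\operatorname{dist}(w,K)$. The contact assumption therefore provides $c>1$ such that

$$y+Au+(c-1)\|u\|^2e\in K\quad\text{for all }u\in L.$$

With this $c$, we have $L\subset\Omega$.

Let $x$ be infeasible and small. Write $t:=\|x\|$ and $r:=r(x)$. Let $u$ be the projection of $x$ onto $L$, and put $D:=\|x-u\|$. Then $u\perp x-u$ and $\|u\|\le t$. Since $K-y\subset T_K(y)$, we have $\ell(x)\le r+c\|e\|t^2$. By (9),

$$D\le C\max\{t^2,r\}^{\gamma}.$$

If $r\ge t^2/2$, this gives $d(x)\le D\le C(2r)^\gamma$.

Suppose now that $r<t^2/2$. Then $D\le Ct^{1+\beta}$, so $4cD^2\le t^2$ for small $t$. Put $\tau:=2r/t^2<1$ and $x':=(1-\tau)x+\tau u$. Both

$$y+Ax+(ct^2+r)e\qquad\text{and}\qquad y+Au+(c-1)t^2e$$

belong to $K$. Taking their convex combination and adding $\tau re$, we find that

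$$y+Ax'+(ct^2+r-\tau t^2)e=y+Ax'+(ct^2-r)e\in K.$$

On the other hand,

$$c\|x'\|^2=ct^2-c(2\tau-\tau^2)D^2\ge ct^2-\tau t^2/2=ct^2-r.$$

Thus $x'\in\Omega$. Since $t\ge\sqrt r$, we conclude that $d(x)\le\tau D\le2Crt^{\beta-1}\le2Cr^\gamma$. □

*Proof of Theorem 4.1.* Sufficiency follows from Lemma 4.1 and Corollary 4.1.

For necessity, first take $w\notin K$ and $F(x)=x^2w$, with $x\in\mathbb R$. Then $\Omega=\{0\}$, EB(1/2) holds, and $A=0$. By Lemma 2.1(b), no exponent $\gamma\le1/2$ is admissible. This argument applies to every cone $K\ne\mathbb E$.

Next, let $\gamma>1/2$, and suppose that a system $Au\in T:=T_K(y)$ has exponent $2\gamma-1$ while $A^*T^\circ$ is not closed. The map in Lemma 4.2 satisfies EB($\gamma$) and has this linearization. By (3), there is $v\in L^\circ\setminus A^*T^\circ$, and $v\in T_\Omega(0)^\circ$. Lemma 2.1(b) shows that $\gamma$ is not admissible. □

Applying Lemma 4.2 at the vertex gives a lower bound for any cone from a single tangent line.

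**Corollary 4.2.** *Let $K$ be a closed convex cone. Suppose that $\bar y\in K$, $w\in\mathbb E$, and $a>1$ satisfy $\operatorname{dist}(\bar y+sw,K)\asymp|s|^a$ as $s\to0$. Then $(1+1/a)/2$ is not admissible for $K$.*

*Proof.* Define $Au:=u_1\bar y+u_2w$ on $\mathbb R^2$, and consider the system $Au\in K$. We claim that $L=\mathbb R_+\times\{0\}$. If $u\in L$ and $u_2\ne0$, adding a large multiple of $(1,0)$ and rescaling gives $\bar y+sw\in K$ for arbitrarily small $s\ne0$, which is impossible. Also $-\bar y\notin K$, since otherwise $\operatorname{dist}(\bar y+sw,K)$ would be linear in $s>0$. This proves the claim.

On the unit circle, $\ell(u)\asymp|u_2|^a$ near $(1,0)$, and $\ell$ is positive elsewhere. Hence the system has exponent $1/a$.

The vector $v:=(0,1)$ belongs to $L^\circ$. If $v=A^*\lambda$ with $\lambda\in K^\circ$, then

$$s=\langle\lambda,\bar y+sw\rangle\le\|\lambda\|\operatorname{dist}(\bar y+sw,K)=O(s^a)\quad\text{as }s\downarrow0,$$

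a contradiction. Thus $v\notin A^*K^\circ$.

Finally, $w\in T_K(\bar y)$, so $A$ maps into $\operatorname{span}K$, in which $K$ has nonempty interior. Apply Lemma 4.2 in that space with $y=0$, and then apply Lemma 2.1(b) to $v$. □

## 5 Sharp thresholds for semidefinite and other cones

A closed convex cone $T$ is *nice* if $\mathcal F^\circ=T^\circ+\mathcal F^\perp$ for every nonempty face $\mathcal F$. For such cones, a failure of closedness can be detected along one line. The next lemma is Pataki's closedness criterion [18] combined with a contact estimate, and we include its short proof.

**Lemma 5.1.** *Let $T$ be nice, with contact order $\alpha'$ at each of its points. If $A^*T^\circ$ is not closed, there are vectors $u_0,u_1$, with $\|u_0\|\le1/2$, and constants $c,C>0$ such that*

$$\operatorname{dist}(u_0+su_1,L)\ge cs,\qquad\ell(u_0+su_1)\le Cs^{\alpha'}\quad\text{for all }s>0.$$

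*Proof.* Take $u_0$ in the relative interior of $L$, with $\|u_0\|\le1/2$. Let $\mathcal F$ be the face of $T$ whose relative interior contains $Au_0$. For each $u\in L$, we have $u_0-\varepsilon u\in L$ for small $\varepsilon>0$, and hence $Au\in\mathcal F$. Thus $L=A^{-1}(\mathcal F)$, and the remark after (3) gives $L^\circ=A^*\mathcal F^\circ$.

Put $S:=\operatorname{span}L$ and $T':=T_T(Au_0)$. Then $T\subset T'$ and $S\subset A^{-1}(T')$. Suppose that $S=A^{-1}(T')$. By (3), the convex set $A^*(T')^\circ$ is dense in the subspace $S^\perp$, so it equals $S^\perp$. Since $A^*\mathcal F^\perp\subset S^\perp$, niceness gives

$$L^\circ=A^*T^\circ+A^*\mathcal F^\perp\subset A^*T^\circ+A^*(T')^\circ\subset A^*T^\circ.$$

This contradicts the hypothesis.

Hence there is $u_1\notin S$ with $Au_1\in T'$. The first estimate holds with $c=\operatorname{dist}(u_1,S)$, and the second follows from the contact order of $T$ at $Au_0$. □

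**Theorem 5.1.** *Let a run accumulate at $x^*\in\Omega$. Suppose that $K$ has contact order $\alpha$ at $F(x^*)$, and that $T_K(F(x^*))$ is nice and has contact order $\alpha'$ at each of its points. If strict* EB($\gamma$) *holds at $x^*$ with*

$$\gamma=1-\Big(1-\frac1\alpha\Big)\Big(1-\frac1{\alpha'}\Big),$$

*then $x^*$ is a KKT point.*

*Proof.* We have $\gamma>1/\alpha$, and the exponent in Lemma 4.1 is $\beta=1/\alpha'$. Suppose that $A^*T^\circ$ is not closed. Substituting the points of Lemma 5.1 into (10) gives $cs\le C_1\kappa C^{1/\alpha'}s$ for small $s>0$. This is impossible, because $\kappa$ is arbitrarily small and the other constants do not depend on it. Corollary 4.1 completes the proof. □

We call $K$ a *hyperbolicity cone* if there are a homogeneous polynomial $P$ on $\operatorname{span}K$ and a vector $e$, with $P(e)=1$, that have two properties. First, for every $w$, the polynomial $a\mapsto P(ae-w)$ has only real roots, called the eigenvalues of $w$. Second, $K$ consists of the vectors whose eigenvalues are all nonnegative.

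These cones are semialgebraic. They include the positive semidefinite cones, the second-order cones, and their products with each other and with the cones of nonlinear programming.

**Lemma 5.2.** *A hyperbolicity cone is nice and has contact order 2 at each of its points. Its tangent cones are hyperbolicity cones.*

*Proof.* Hyperbolicity cones are amenable [15], and amenable cones are nice [14]. For the other assertions, we work in $\operatorname{span}K$, where $e$ is interior to $K$.

Fix $y\in K$. By the Helton–Vinnikov theorem [8], in the form given in [11], for each $w$ there are real symmetric matrices $Y,W$ such that

$$P(ae+by+cw)=\det(aI+bY+cW)\quad\text{for all }a,b,c\in\mathbb R.$$

Thus $ae+by+cw\in K$ exactly when $aI+bY+cW\succeq0$. The eigenvalues of $Y$ are those of $y$, so they do not depend on $w$. Since $e$ is interior, $\|W\|\le C\|w\|$ in the spectral norm, with $C$ independent of $w$. Let $W_0$ be the compression of $W$ to $\ker Y$.

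If $w\in T_K(y)$, then $Y+tW+o(t)I\succeq0$ as $t\downarrow0$, and so $W_0\succeq0$. Conversely, suppose that $W_0\succeq0$. If $Y=0$, then $y+tw\in K$ for all $t\ge0$. Otherwise, let $\sigma$ be the least positive eigenvalue of $Y$, and suppose that $\|W\|\le\sigma/2$. For $q=q_1+q_0$, with $q_0\in\ker Y$ and $q_1\perp\ker Y$,

$$q^T(Y+W)q\ge\frac\sigma2\|q_1\|^2-2\|W\|\|q_1\|\|q_0\|\ge-\frac{2\|W\|^2}{\sigma}\|q\|^2.$$

Hence $y+w+(2\|W\|^2/\sigma)e\in K$. This proves contact order 2. Applied to small multiples of $w$, it also shows that $w\in T_K(y)$ exactly when $W_0\succeq0$.

Finally, let $j:=\dim\ker Y$, and let $\pi$ be the product of the positive eigenvalues of $Y$. Let $P_j$ be the homogeneous part of degree $j$ of $P(y+\cdot)$. Comparing coefficients of $t^j$ in

$$P(y+t(ae-w))=\det(Y+t(aI-W))$$

gives $P_j(ae-w)=\pi\det(aI-W_0)$. Therefore $T_K(y)$ is the hyperbolicity cone of $P_j/\pi$, the classical localization of $P$ at $y$. □

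We can now prove the classification.

**Theorem 5.2.** *Let $K\subsetneq\mathbb E$ be a closed convex cone and $\gamma\in(0,1]$.*

*(a) If $K$ is polyhedral, then $\gamma$ is admissible if and only if $\gamma>1/2$.*

*(b) If $K$ is semialgebraic and nonpolyhedral, then $3/4$ is not admissible, but some exponent smaller than one is.*

*(c) If $K$ is a nonpolyhedral hyperbolicity cone, then $\gamma$ is admissible if and only if $\gamma>3/4$. Moreover, every feasible accumulation point satisfying strict* EB(3/4) *is a KKT point.*

*(d) If $K=\{(a,b)\in\mathbb R\times\mathbb R^m:\|b\|_p\le a\}$, with $m\ge2$ and $1<p<\infty$, then $\gamma$ is admissible if and only if $\gamma>\frac12+\frac1{2\min\{p,2\}}$.*

*(e) If $K=\operatorname{cl}\{(a,b,c):b>0,\ b\exp(a/b)\le c\}$, then $\gamma=1$ is the only admissible exponent.*

*Proof.* (a) The cone has contact order 2 everywhere, and $A^*T^\circ$ is polyhedral, hence closed. Corollary 4.1 covers $\gamma>1/2$. The exponents $\gamma\le1/2$ were excluded in the proof of Theorem 4.1.

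(b) For the lower bound, we work in $\operatorname{span}K$. The boundary of $K$ is a semialgebraic topological hypersurface. By stratification, it contains finitely many connected $C^2$ hypersurfaces, each open in the boundary, whose union is dense in it.

Suppose that all their second fundamental forms vanish. Then each piece lies in a supporting hyperplane of $K$, and these hyperplanes cover the boundary. It follows that $K$ is the intersection of the corresponding halfspaces, contrary to the hypothesis.

Hence some piece has a point $\bar y$ and a tangent direction $w$ with nonzero normal curvature. Near $\bar y$, the cone is the epigraph of a convex $C^2$ function over the tangent hyperplane, with positive second derivative along $w$. Thus $\operatorname{dist}(\bar y+sw,K)\asymp s^2$, and Corollary 4.2 excludes $3/4$.

For the upper bound, we use the following fact [17, Proposition 5.2]. Given a semialgebraic family of functions of $t>0$, there is a finite set $Q$ such that, as $t\downarrow0$, each member either vanishes identically or is asymptotic to $ct^q$, with $c\ne0$ and $q\in Q$. We apply it to the families

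$$\omega_y(t):=\max\{\operatorname{dist}(y+w,K):w\in T_K(y),\ \|w\|\le t\},$$

$$\chi_{y,S}(t):=\max\{\operatorname{dist}(w,S\cap T_K(y)):w\in S,\ \|w\|\le1,\ \operatorname{dist}(w,T_K(y))\le t\},$$

where $y\in K$ and $S$ is a subspace of $\mathbb E$, parametrized by its orthogonal projector.

The functions $w\mapsto\operatorname{dist}(y+tw,K)/t$ are 1-Lipschitz and tend to zero on $T_K(y)$. Hence $\omega_y(t)=o(t)$, and finiteness provides one $\alpha\in(1,2]$ that is a contact order at every point of $K$. Finiteness also provides $\beta\in(0,1)$ such that, for all $y$ and $S$, the estimate $\chi_{y,S}(t)=O(t^\beta)$ implies $\chi_{y,S}(t)=O(t)$.

Let EB($\gamma$) hold at $x^*$ with $\gamma:=(1+\beta(\alpha-1))/\alpha<1$. By Lemma 4.1, the linearized system has exponent $\beta$. Take $S:=\operatorname{range}A$. Since $\ker A\subset L$, we have $\operatorname{dist}(u,L)\asymp\operatorname{dist}(Au,S\cap T)$ for $u\notin L$. The choice of $\beta$ therefore shows that the system has exponent 1.

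Every $v\in L^\circ$ now satisfies $\langle v,u\rangle\le\|v\|\operatorname{dist}(u,L)\le C\|v\|\ell(u)$ for all $u$. By the convex chain rule, $v\in C\|v\|\,\partial\ell(0)\subset A^*T^\circ$. Thus $A^*T^\circ$ is closed, and $\gamma$ is admissible by Corollary 4.1.

(c) By Lemma 5.2, Theorem 5.1 applies with $\alpha=\alpha'=2$, which gives $\gamma=3/4$. Part (b) gives the converse.

(d) Put $q:=\min\{p,2\}$. Away from the origin, the gradient of the $p$-norm is locally Hölder continuous with exponent $q-1$. Hence $K$ has contact order $q$ everywhere.

The cone is also nice. Its nontrivial proper faces are rays $\mathcal F$, and $\mathcal F^\circ=\mathbb R_+\lambda+\mathcal F^\perp$ for any interior point $\lambda$ of $K^\circ$.

If $F(x^*)=0$, apply Theorem 5.1 with $(\alpha,\alpha')=(2,q)$. Otherwise, $T$ is a halfspace or the whole space, and the theorem applies with $(\alpha,\alpha')=(q,2)$. In both cases, strict EB($(1+1/q)/2$) suffices.

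For the converse, apply Corollary 4.2 with $a=q$. Let $e_1,e_2$ be the first coordinate vectors of $\mathbb R^m$. If $p\le2$, take $\bar y=(1,e_1)$ and $w=(0,e_2)$. If $p>2$, take $\bar y=(2^{1/p},e_1+e_2)$ and $w=(0,e_1-e_2)$.

(e) The exponent 1 is admissible for every cone, by Theorem 3.1 and Proposition 2.1. For the converse, we use the entropic error bound phenomenon of [12]. Let $F(x):=(x,0,1)$, so that $\Omega=(-\infty,0]$.

For each $\varepsilon>0$, we have $(x,\varepsilon x,1)\in K$ for all small $x>0$. Hence $L=\mathbb R$ at the origin, and $1\in T_\Omega(0)^\circ\setminus A^*T^\circ$.

Now fix $\gamma<1$, let $x>0$ be small, and let $(a,b,c)$ be the projection of $F(x)$ onto $K$. If $a>0$, then $0<b\le r(x)$ and $a\le b\log(2/b)\le Cr(x)^\gamma$. Since $x\le a+r(x)$, condition EB($\gamma$) holds at the origin. Lemma 2.1(b) completes the proof. □

Part (c) has the following consequence for the dual sequence.

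**Corollary 5.1.** *Let $K$ be a hyperbolicity cone, and suppose that some run accumulates at a feasible non-KKT point $x^*$. Then, for the same constraints and some linear objective, there are $c>0$ and a run with $x^k\to x^*$, $\rho_k\to\infty$, and $\|\lambda^k\|\ge c\rho_k^{1/5}$.*

*Proof.* By Theorem 5.1 and Lemma 5.2, strict EB(3/4) fails at $x^*$. Apply Lemma 3.1 with $\gamma=3/4$ and a constant sequence $\eta_j$. □

Like the run in [5, Theorem 3.3], the runs constructed so far use zero multiplier estimates and specially chosen iterates. The next example shows that the failure at $3/4$ does not depend on such choices. It also shows that the power $1/5$ is optimal.

**Example 5.1.** Consider the problem

$$\min_{x\in\mathbb R^4}\ x_3-x_2+\|x\|^4\quad\text{s.t.}\quad\begin{bmatrix}x_1&x_2\\x_2&x_1^2\end{bmatrix}\succeq0,\quad\begin{bmatrix}x_3&x_1\\x_1&x_4\end{bmatrix}\succeq0,\quad x_1-x_4^2\ge0.$$

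Its blocks have order at most two, so it is also a second-order cone program. We establish four properties.

*The origin is the unique solution.* At a feasible point, $x_1,x_3\ge0$, $x_2\le x_1^{3/2}$, and $x_1^2\le x_3x_4\le x_3\sqrt{x_1}$. Hence $x_3\ge x_1^{3/2}\ge x_2$, and $f(x)\ge\|x\|^4$.

*The origin is not a KKT point.* The KKT conditions require $\Lambda,\Lambda'\succeq0$ and $\mu\ge0$ such that

$$(0,-1,1,0)=(\Lambda_{11}+2\Lambda'_{12}+\mu,\ 2\Lambda_{12},\ \Lambda'_{11},\ \Lambda'_{22}).$$

From $\Lambda'_{22}=0$ we get $\Lambda'_{12}=0$, then $\Lambda_{11}=0$, and then $\Lambda_{12}=0$. This contradicts the second equation.

*Condition* EB(3/4) *holds at the origin.* The last two constraints are concave in $(x_1,x_3,x_4)$ and hold strictly at $(2,6,1)$. Moving these three coordinates a fraction $O(r(x))$ of the way toward that point satisfies both constraints. The resulting point $x'$ has $\|x'-x\|=O(r(x))$ and $\eta:=r(x')=O(r(x))$.

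For small $x$, both $t:=x_1'$ and $\eta$ lie in $[0,1]$. Adding $\eta I$ to the first block makes it positive semidefinite, so

$$x_2^2\le(t+\eta)(t^2+\eta).$$

If $t\le\sqrt\eta$, then $|x_2|\le2\eta^{3/4}$. If $t>\sqrt\eta$, then $x_2^2\le t^3+3\eta t$, and

$$|x_2|-t^{3/2}\le\tfrac32\eta t^{-1/2}\le2\eta^{3/4}.$$

In either case, changing $x_2$ by at most $2\eta^{3/4}$ makes $x'$ feasible. Thus $d(x)=O(r(x)^{3/4})$.

*Every run with globally solved subproblems satisfies $x^k\to0$, $\rho_k\to\infty$, and $\|\lambda^k\|\asymp\rho_k^{1/5}$ for large $k$.* The subproblems have minimizers because $f$ is coercive. Comparison with the origin gives

$$f(x^k)+\frac{\|\lambda^k\|^2}{2\rho_k}\le\frac{\|\bar\lambda^k\|^2}{2\rho_k}.\tag{11}$$

Hence $x^k$ and $\|\lambda^k\|^2/\rho_k$ are bounded. If $\rho_k\to\infty$, it follows that $V^k\to0$. If $\rho_k$ is bounded, Step 4 gives $V^k\to0$ and $\lambda^k-\bar\lambda^k\to0$. In both cases, (4) and (11) yield $r(x^k)\to0$ and $\limsup_kf(x^k)\le0$, so $x^k\to0$. In the second case the multipliers would be bounded, which Proposition 2.1 excludes. Therefore $\rho_k\to\infty$.

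Theorem 3.1 gives $\|\lambda^k\|=O(\rho_k^{1/5})$, and it does so for every objective and every run converging to the origin. For the lower bound, consider

$$x(t):=(t,\ 2t^{3/2},\ t^{3/2},\ t^{1/2}).$$

Then $f(x(t))=-t^{3/2}+O(t^2)$ and $r(x(t))\le3t^2$. Taking $t=\rho_k^{-2/5}/4$, we obtain, for some $c>0$ and all large $k$,

$$f(x^k)\le\mathcal L_{\rho_k}(x(t),\bar\lambda^k)\le f(x(t))+9\rho_kt^4+\frac{M^2}{\rho_k}\le-c\rho_k^{-3/5}.$$

Since $f$ is locally Lipschitz and nonnegative on $\Omega$, this implies $d(x^k)\ge c'\rho_k^{-3/5}$ with $c'>0$. The error bound then gives $r(x^k)\ge c''\rho_k^{-4/5}$ with $c''>0$. By (5), $\|\lambda^k\|\ge c''\rho_k^{1/5}-M$.

## 6 Final remarks

The two conclusions of [5] behave differently when the error bound is weakened. Boundedness of the computed multipliers for all objectives and runs requires the exponent 1, whatever the cone (Theorem 3.1). The KKT property of feasible accumulation points persists down to a threshold that depends on the cone (Theorem 5.2).

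For semidefinite and second-order cone programs with locally Lipschitz continuous derivatives, the condition $d=o(r^{3/4})$ is sufficient. The condition $d=O(r^{3/4})$ does not even guarantee multipliers at a unique global minimizer of a polynomial problem. No semialgebraic cone has a threshold strictly between $1/2$ and $3/4$, while the $p$-cones with rational $p\in(1,2]$ realize every rational threshold in $[3/4,1)$.

The exact characterization in Theorem 4.1 assumes contact order 2. For general semialgebraic cones, we have only the bounds in Theorem 5.2(b), and we leave open a formula for their threshold.
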